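\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\renewcommand{\j}{\mathbf{j}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{IRAF: A Near-Optimal Line Spectrum Fitting Method through Iterative Reweighting of Annihilating Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares fitting of $M$ samples by $S$ complex exponentials is a nonconvex problem that is usually attacked by local search. We show that a reweighting iteration, IRAF, solves it nearly optimally for every data vector. The iteration converges from any start to a unique fixed point. For any $N\ge S$, this point yields a fit by $2N$ exponentials whose squared residual is at most $(N+1)/(N+1-S)$ times the global optimum for $S$ exponentials. Hence $O(S/\varepsilon)$ exponentials attain the factor $1+\varepsilon$. A randomized variant returns $S$ exponentials and attains the factor $O(S\log 2S)$. The operation count is nearly linear in $M$ and cubic in $S$. None of these bounds depends on the separation, the amplitudes or the noise. The fitted exponentials may be damped. For clustered sinusoids, the same iteration estimates the frequencies at the minimax super-resolution rate. In contrast, three close sources can trap continuous descent over any number $N\le M-2$ of undamped atoms.
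\end{abstract}

\section{Introduction}

Line spectrum estimation (LSE) asks for a short sum of sinusoids that explains $M$ uniform samples. Under white Gaussian noise, the maximum likelihood (ML) estimate minimizes a least squares residual over all frequencies and gains. Exhaustive search takes time exponential in the number $S$ of sources. Local search is unreliable when sources cluster below the Rayleigh limit.

The classical iterations for this objective are those of Steiglitz and McBride \cite{SM} and iterative quadratic ML (IQML) \cite{BM}. Neither is guaranteed to approach the global optimum. For infinitely many samples, optimal approximation is tractable in the Hankel operator norm \cite{AAK}, and the error at a Steiglitz--McBride fixed point is bounded by a Hankel singular value \cite{RM}. These results do not compare the residual with the least squares optimum. The analyses of descent over frequencies in \cite{TA,FC} are local and assume separation.

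Sparse methods replace the model order by a penalty. Convex penalties need separation when the gains are complex \cite{CF}, which has motivated concave penalties minimized by iterative reweighting \cite{CWB,Fang}. The DMRA method of Han, Zeng, Li and Li \cite{DMRA} combines reweighting with a temporary increase of the degrees of freedom (DoF), and it performs well on dense spectra. Its theory concerns global minimizers for noiseless data. This leaves a basic question: can reweighting with a few extra DoF provably match the best sparse fit?

Some guarantees without separation are known. The algorithm of Chen, Kane, Price and Song \cite{CKPS} attains a constant factor plus an additive error. Its number of output terms is polynomial in $S$ and in the logarithm of the inverse additive error. Cai, Chen, Shao and Wang \cite[Cor.~8.6]{Cai} return $S$ sinusoids in time $\tilde O(S/\varepsilon)^{O(S)}$. Both works aim to use few samples, which we do not. Ostrovskii \cite{Ost} gives a tractable, nearly minimax denoiser for Gaussian noise, but its output is not a short exponential sum. We know of no earlier polynomial-time method that attains a constant factor on arbitrary data with $O(S)$ exponentials. Our contributions are the following.

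\begin{enumerate}
\item \textbf{Globally Convergent Reweighting}: We give an iteration with no penalty or smoothing parameter. It has one fixed point up to scaling and converges to it from every start.
\item \textbf{Near-Optimal Fitting}: For arbitrary data, it yields $2N$ exponentials with approximation ratio $(N+1)/(N+1-S)$, or $N$ exponentials at an extra factor $O(\log 2N)$. It also certifies lower bounds on the global ML residual.
\item \textbf{Super-Resolution}: With $N=S$, it attains the minimax frequency error of \cite{BGY} for any number of clusters, uniformly in $M$. This rate was proved for Prony's method at fixed bandwidth, and for a decimated variant with one generic cluster; see \cite{KDB}.
\end{enumerate}

Several ingredients are borrowed. The weighted data matrix is that of IQML, which keeps only its lowest eigenvector. We use its whole inverse, as in Capon's spectrum \cite{Capon} and the sum-of-squares weights of Ongie and Jacob \cite{OJ}. If edge effects are ignored, our iteration becomes Tyler's scatter iteration \cite{Tyler} applied to the periodogram. Its convergence proof follows concave Perron--Frobenius theory \cite{Krause}. A ratio of the same form occurs in column subset selection \cite{GS}. The main new step is the two-sided inequality of Lemma~\ref{lem:two}.

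\textbf{Outline}: Section~\ref{sec:problem} states the problem and Section~\ref{sec:method} the algorithm. Section~\ref{sec:theory} contains the guarantees, Section~\ref{sec:examples} two analytical examples, and Section~\ref{sec:conclusion} the conclusion. Proofs are in the Appendix.

\textbf{Notation}: We write $\j^2=-1$ and $\bm a(z)=[1,z,\dots,z^{M-1}]^{\mathrm T}$. The space of complex polynomials of degree at most $n$ is $\Pi_n$, and a polynomial is identified with its coefficient vector. An integral without limits is the mean over the unit circle. The norm $\|\cdot\|$ is Euclidean, so $\|f\|^2=\int|f|^2$. The conjugate transpose is $(\cdot)^H$, and $\preceq$ is the positive semidefinite order.

\section{Problem Description}\label{sec:problem}

The LSE model is
\begin{equation}\label{eq:model}
\bm y=\sum_{k=1}^S h_k\bm a(z_k)+\bm\eta,\qquad z_k=e^{-\j2\pi\omega_k}.
\end{equation}
Problem $(\mathcal P)$ of \cite{DMRA} asks for the fewest atoms that fit $\bm y$ within a given residual $\delta$. We let the nodes $z_k$ be arbitrary complex numbers, both in our output and in the fit that we compete with. Such sums are described by their annihilating filters.

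\begin{definition}
(\textbf{Order and Optimal Residual}): For $0\ne W=\sum_i c_iz^i\in\Pi_n$ with $n<M$, let
\[
\E_n(W)=\Big\{\bm x\in\mathbb C^M:\sum_{i=0}^n c_ix_{l+i}=0,\ 0\le l<M-n\Big\}.
\]
Its elements are called signals of order $n$. Set
\[
E_S=\min_{0\neq W\in\Pi_S}\dist^2(\bm y,\E_S(W)).
\]
\end{definition}

The space $\E_n(W)$ has dimension $n$ and depends continuously on $W$. If $W$ has $n$ distinct roots, their atoms span it. Such $W$ are dense, so a signal of order $n$ is a sum of $n$ exponentials or a limit of such sums. Thus $E_S$ is the infimum of the squared residual over all sums of $S$ exponentials. In particular, it is at most the squared ML residual for \eqref{eq:model}.

For $f=\sum_m f_mz^m\in\Pi_{M-1}$, put $\Lambda_{\bm y}(f)=\sum_m f_my_m$. Then $\Lambda_{\bm a(z)}(f)=f(z)$. A vector $\bm x$ lies in $\E_n(W)$ exactly when $\Lambda_{\bm x}$ vanishes on $W\Pi_{M-1-n}$. By duality,
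\begin{equation}\label{eq:dist}
\dist(\bm y,\E_n(W))=\max_{0\ne g\in\Pi_{M-1-n}}\frac{|\Lambda_{\bm y}(Wg)|}{\|Wg\|}.
\end{equation}
Except in Theorem~\ref{thm:sr} and Section~\ref{sec:examples}, $\bm y$ is an arbitrary vector.

\section{Iterative Reweighting of Annihilating Filters}\label{sec:method}

Fix a budget $N$ with $1\le N<M/2$. The method first works with $N+1$ filters at once and then reduces them to one.

\subsection{Preprocessing: Hankel Matrix}

Let $Y=[y_{l+i}]$, where $0\le l<M-N$ and $0\le i\le N$. If $YW=0$ for some $W\ne0$, then $\bm y$ has order $N$ and is its own exact fit. Otherwise $Y$ has full column rank, and we set $X_0=(Y^HY)^{-1}$.

\subsection{Stage 1: Reweighting}

A nonzero matrix $X=\sum_iW_iW_i^H\succeq0$ of size $N+1$ represents a family of filters $W_i\in\Pi_N$. Its power response on the unit circle is
\[
\rho_X(z)=\sum_i|W_i(z)|^2=\sum_{m,n=0}^N X_{mn}z^{m-n}.
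\]
Let $T(X)$ be the Toeplitz matrix with entries $\int\rho_Xz^{l-l'}$, where $0\le l,l'<M-N$. It is positive definite and has bandwidth $N$. Define
\begin{equation}\label{eq:F}
\Gamma(X)=Y^HT(X)^{-1}Y,\qquad F(X)=\Gamma(X)^{-1}.
\end{equation}
Stage 1 repeats $X\leftarrow F(X)$. Since $\Lambda_{\bm y}(Wg)=g^{\mathrm T}YW$ and $\int\rho_X|g|^2=g^{\mathrm T}T(X)\bar g$, we have
\begin{equation}\label{eq:Gamma}
W^H\Gamma(X)W=\max_{0\ne g\in\Pi_{M-1-N}}\frac{|\Lambda_{\bm y}(Wg)|^2}{\int\rho_X|g|^2}.
\end{equation}
This is the square of \eqref{eq:dist} with the weight $|W|^2$ replaced by $\rho_X$. Inverting $\Gamma(X)$ therefore favors the filters that nearly annihilate the data.

\subsection{Stage 2: Atom Selection}

The iterates are averaged into a matrix $\bar X$, as specified in Algorithm~\ref{alg}. \textit{Selector A} uses the filter $z^N\rho_{\bar X}\in\Pi_{2N}$. Its roots come in pairs $w,1/\bar w$, and each pair describes a spectral line with a frequency and a width. \textit{Selector B} draws one random filter from $\Pi_N$. In both cases the gains are found by linear least squares.

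\begin{algorithm}[t]
\caption{IRAF}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} data $\bm y$, budget $N$, iteration count $t\ge1$
\If{$YW=0$ for some $W\ne0$}
\State \Return $\hat{\bm y}_A=\hat{\bm y}_B=\bm y$, $\bar X=WW^H$, $s=0$
\EndIf
\State $X_0\gets(Y^HY)^{-1}$
\State $X_{i+1}\gets F(X_i)$ for $i=0,\dots,t-1$
\State $s\gets(\tr X_t^{-1}X_0)^{1/t}$,\quad $\bar X\gets\sum_{i=0}^{t-1}s^iX_i$
\State \textit{Selector A}: $\hat{\bm y}_A\gets$ projection of $\bm y$ on $\E_{2N}(z^N\rho_{\bar X})$
\State \textit{Selector B}: draw $W\sim\mathcal{CN}(0,\bar X)$
\State $\hat{\bm y}_B\gets$ projection of $\bm y$ on $\E_N(W)$
\State \Return $\hat{\bm y}_A,\hat{\bm y}_B,\bar X,s$
\end{algorithmic}
\end{algorithm}

Each iteration and each projection needs one banded Cholesky factorization and at most $N+1$ solves. The total is $O(MN^2t)$ operations in exact arithmetic, with scalar roots and Gaussian draws counted as single operations.

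\section{Theoretical Analysis}\label{sec:theory}

In Lemma~\ref{lem:two} and Theorem~\ref{thm:fixed}, $Y$ has full column rank. Write $\Psi(X)=\tr X\Gamma(X)$. The lemma shows that one set of eigenvalues bounds the global optimum from below and the residual of our fits from above.

\begin{lemma}\label{lem:two}
Let $X\succ0$, and let $\lambda_0\le\dots\le\lambda_N$ be the eigenvalues of $X\Gamma(X)$, whose sum is $\Psi(X)$.
\begin{itemize}
\item[(a)] $\lambda_0+\dots+\lambda_{N-S}\le E_S$ for $0\le S\le N$.
\item[(b)] $\dist^2(\bm y,\E_{2N}(z^N\rho_X))\le\Psi(X)$.
\item[(c)] If $W\sim\mathcal{CN}(0,X)$, then with probability at least $1/4$,
\[
\dist^2(\bm y,\E_N(W))\le8\ln(24N)\,\Psi(X).
\]
\end{itemize}
\end{lemma}

See Appendix~A for the proof. The bounds are closest when all eigenvalues are equal, and reweighting achieves exactly this.

\begin{theorem}\label{thm:fixed}
There is a unique pair $X_*\succ0$, $s_*>0$ with $\tr X_*=1$ and $X_*=s_*F(X_*)$. For every nonzero $X\succeq0$, the iterates $F^i(X)/\tr F^i(X)$ converge linearly to $X_*$. For $0\le S\le N$,
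\begin{equation}\label{eq:fixed}
\Psi(X_*)=(N+1)s_*\le\frac{N+1}{N+1-S}\,E_S.
\end{equation}
\end{theorem}

Appendix~B proves this. The linear rate obtained there is slow. The averaging in Algorithm~\ref{alg} gives a polynomial iteration count, which is our main result.

\begin{theorem}\label{thm:main}
Let $\bm y\in\mathbb C^M$ be arbitrary, let $0\le S\le N$, and put
\[
\theta=(2M)^{(2N+2)/t},\qquad R=\theta\,\frac{N+1}{N+1-S}.
\]
The outputs of Algorithm~\ref{alg} have the following properties.
\begin{itemize}
\item[(a)] $\hat{\bm y}_A$ has order $2N$, and $\|\bm y-\hat{\bm y}_A\|^2\le R\,E_S$.
\item[(b)] $\hat{\bm y}_B$ has order $N$, and with probability at least $1/4$,
\[
\|\bm y-\hat{\bm y}_B\|^2\le8\ln(24N)\,R\,E_S.
\]
\item[(c)] $\Psi(\bar X)\le(N+1)s\le R\,E_S$. In particular, $(N+1)s/R$ is a computable lower bound on $E_S$.
\end{itemize}
\end{theorem}

Appendix~C gives the proof. We record three consequences for $S\ge1$.

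\textbf{Factor $1+\varepsilon$.} Let $0<\varepsilon\le1$. Take $N=S-1+\lceil2S/\varepsilon\rceil$ and the least $t$ with $\theta\le1+\varepsilon/3$. Then $R\le1+\varepsilon$, the order is at most $6S/\varepsilon$, and the cost is $O(MS^3\varepsilon^{-4}\log M)$. If $2N\ge M$, the discrete Fourier expansion is already an exact fit of this size.

The order need not be known. Try $S=1,2,\dots$ until the squared residual is at most $(1+\varepsilon)\delta^2$. If $(\mathcal P)$ has optimal value $S_\delta\ge1$, the result has order at most $6S_\delta/\varepsilon$.

\textbf{No extra DoF.} Take $N=S<M/2$ and the least $t$ with $\theta\le2$. Selector B returns a signal of order $S$ within the factor $16(S+1)\ln(24S)$, at cost $O(MS^3\log M)$. Keeping the best of $n$ draws reduces the failure probability to $(3/4)^n$.

\textbf{Denoising.} Suppose a denoiser, such as that of \cite{Ost}, returns $\tilde{\bm y}$ within distance $\epsilon$ of a true signal of order $S<M/4$. Apply Selector A to $\tilde{\bm y}$ with $N=2S$ and $\theta\le2$, so that $R\le4$. The result has order $4S$ and lies within $3\epsilon$ of the truth.

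We now turn to the frequencies. For the model \eqref{eq:model} with distinct nodes and nonzero gains, define
\begin{gather*}
d(u,v)=\min\{1,M|u-v|\},\\
\Delta=\min_{k\ne l}d(z_k,z_l),\qquad \pi_k=\prod_{l\ne k}d(z_k,z_l).
\end{gather*}
Run Algorithm~\ref{alg} with $N=S$ and $\theta\le2$. By the Fej\'er--Riesz theorem, $\rho_{\bar X}=|U|^2$ with $U=c\prod_{k=1}^S(z-w_k)$ and $|w_k|\le1$. Roots at zero are allowed.

\begin{theorem}\label{thm:sr}
Let $2\le S<M/2$ and $\|\bm\eta\|\le\sigma\sqrt M$. There are constants $c_S,C_S>0$, depending only on $S$, such that if
\begin{equation}\label{eq:threshold}
\sigma\le c_S\,\Delta\min_k|h_k|\pi_k^2,
\end{equation}
then, after relabeling,
\[
|w_k-z_k|\le\frac{C_S\,\sigma}{M|h_k|\pi_k^2},\qquad k=1,\dots,S.
\]
\end{theorem}

This is proved in Appendix~D. Consider the clustered model of \cite{DMRA}, with gains of order one, clusters more than $1/M$ apart, and minimum frequency separation $\mu/M$, where $\mu\le1$. A source in a cluster of size $n$ has $\pi_k\ge\mu^{n-1}$. Its frequency error is therefore $O(\mu^{2-2n}\sigma/M)$, provided that $\sigma\lesssim\mu^{2n_{\max}-1}$ for the largest cluster size $n_{\max}$. These are the minimax rate and the noise range established in \cite{BGY} for one cluster among isolated sources.

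\section{Analytical Examples}\label{sec:examples}

\subsection{The Ratio Is Attained}

Let $M=(N+1)L+N$. Set $y_m=1$ if $N+1$ divides $m+1$, and $y_m=0$ otherwise. Then $Y^HY=LI$, so every iterate is a multiple of $I$. Selector A uses the filter $z^N$, whose model space consists of the signals that vanish for $N\le m<M-N$. This range contains the support of $\bm y$, so $\|\bm y-\hat{\bm y}_A\|^2=L$.

The signal is also a sum of $N+1$ harmonics of equal magnitude. Keeping $S$ of them gives $E_S\le(L+1)(N+1-S)/(N+1)$. Letting $L\to\infty$ shows that the ratio $(N+1)/(N+1-S)$ cannot be improved for Selector A.

\subsection{Extra Undamped Atoms Do Not Remove Traps}

The off-grid stage of \cite{DMRA} runs local optimization on an objective of the form
\begin{equation}\label{eq:pen}
\Big\|\bm y-\sum_{n=1}^Nh_n\bm b(\phi_n)\Big\|^2+\lambda\,p(\bm h).
\end{equation}
Here $\bm b(\phi)=e^{-\j(M-1)\phi/2}\bm a(e^{\j\phi})$, and $p$ is a sparsity penalty. For continuous descent on \eqref{eq:pen}, extra DoF give no global guarantee.

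\begin{proposition}\label{prop:trap}
Let $3\le N\le M-2$ and $\bm y=\bm b(-\tau)-\bm b(0)+\bm b(\tau)$, with $\tau>0$ small enough in terms of $M$. Let $p\ge0$ be any continuous penalty. For all sufficiently small $\lambda\ge0$, there is a nonempty open set of starting points with the following property. No continuous path along which \eqref{eq:pen} is nonincreasing brings any $\phi_n$ into $[-\tau,\tau]$ modulo $2\pi$.
\end{proposition}

Appendix~E contains the proof. The statement does not cover discrete moves, such as the re-insertion of atoms in DMRA.

\section{Conclusion}\label{sec:conclusion}

Reweighting a family of annihilating filters reaches the global least squares optimum for $S$ exponentials within a factor $1+\varepsilon$, using $O(S/\varepsilon)$ exponentials and no assumption on the data. The same iteration resolves clustered sinusoids at the minimax rate. Our fitted nodes may leave the unit circle, and we do not obtain the approximation guarantee with $O(S)$ undamped atoms. We have not analyzed rounding errors or run numerical experiments.

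\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:two}}

Write $\rho=\rho_X$, $\Gamma=\Gamma(X)$ and $\Psi=\Psi(X)$. Since $X\succ0$, we have $\rho>0$ on the circle. Let $W_0,\dots,W_N$ be any basis of $\Pi_N$ that is orthonormal for the form $X^{-1}$. Then $X=\sum_iW_iW_i^H$, and hence
\begin{equation}\label{eq:basis}
\rho=\sum_i|W_i|^2,\qquad\Psi=\sum_iW_i^H\Gamma W_i.
\end{equation}
The Hermitian matrix $[W_i^H\Gamma W_l]$ has eigenvalues $\lambda_0,\dots,\lambda_N$.

(a) Write $\bm y=\bm x+\bm e$ with $\bm x\in\E_S(Z)$ and $\|\bm e\|^2=E_S$. The subspace $Z\Pi_{N-S}$ of $\Pi_N$ has dimension $N-S+1$. Choose the basis so that $W_0,\dots,W_{N-S}$ lie in it. Put $e(z)=\sum_me_mz^{-m}$.

For $i\le N-S$ and $g\in\Pi_{M-1-N}$, the product $W_ig$ lies in $Z\Pi_{M-1-S}$. Thus $\Lambda_{\bm y}(W_ig)=\Lambda_{\bm e}(W_ig)=\int W_ig\,e$. By Cauchy--Schwarz,
\[
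|\Lambda_{\bm y}(W_ig)|^2\le\int\rho|g|^2\cdot\int\frac{|W_i|^2}{\rho}|e|^2 .
\]
Using \eqref{eq:Gamma} and \eqref{eq:basis}, we get
\[
\sum_{i=0}^{N-S}W_i^H\Gamma W_i\le\int\frac{\sum_{i\le N-S}|W_i|^2}{\rho}\,|e|^2\le E_S .
\]
Any $N-S+1$ diagonal entries of a Hermitian matrix sum to at least its $N-S+1$ smallest eigenvalues. This proves (a).

(b) Let $\tilde W_i\in\Pi_N$ be the polynomial equal to $z^N\overline{W_i(z)}$ on the circle. Then $P=z^N\rho=\sum_iW_i\tilde W_i$. If $g\in\Pi_{M-1-2N}$, then $\tilde W_ig\in\Pi_{M-1-N}$. By \eqref{eq:Gamma}, Cauchy--Schwarz and \eqref{eq:basis},
\begin{align*}
|\Lambda_{\bm y}(Pg)|&\le\sum_i(W_i^H\Gamma W_i)^{1/2}\Big(\int\rho|W_i|^2|g|^2\Big)^{1/2}\\
&\le\Psi^{1/2}\Big(\int\rho^2|g|^2\Big)^{1/2}=\Psi^{1/2}\|Pg\|.
\end{align*}
Now (b) follows from \eqref{eq:dist}.

(c) Write $W=\sum_i\xi_iW_i$ with independent $\xi_i\sim\mathcal{CN}(0,1)$. By \eqref{eq:Gamma} and the Riesz representation theorem, there are $g_i\in\Pi_{M-1-N}$ such that
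\[
\Lambda_{\bm y}(W_ig)=\int\rho\,g\bar g_i,\qquad\int\rho|g_i|^2=W_i^H\Gamma W_i ,
\]
for all $g\in\Pi_{M-1-N}$. Put $G=W/\sqrt\rho$ and $H=\sqrt\rho\sum_i\xi_i\bar g_i$. Then $\Lambda_{\bm y}(Wg)=\int Wg\cdot H/G$, so \eqref{eq:dist} gives
\begin{equation}\label{eq:HG}
\dist^2(\bm y,\E_N(W))\le\int|H|^2/|G|^2 .
\end{equation}
Also $\int\mathbb E|H|^2=\Psi$, and $G(z)\sim\mathcal{CN}(0,1)$ at each point.

We first bound $G$ away from zero. Let $r(x)=|G(e^{\j x})|$, which is Lipschitz in $x$. At a fixed $x$, decompose the derivative as $G'=\j\beta G+G^\perp$, where $G^\perp$ is circular Gaussian and independent of $G$. The number $\beta$ is real because $\mathbb E|G|^2$ is constant. Hence $r'=\operatorname{Re}(\bar GG^\perp)/|G|$ is independent of $r$. It follows that
\[
V(u)=\int_0^{2\pi}|r'|\,\mathbf 1_{\{r\le u\}}\,dx
\]
has mean $(1-e^{-u^2})B$, where $B=\int_0^{2\pi}\mathbb E|r'|\,dx$.

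For all but at most one $v>0$, the function $|W|^2-v^2\rho$ is a nonzero trigonometric polynomial of degree at most $N$. So $r$ takes the value $v$ at most $2N$ times. Integrating over $v$ gives $V(1)\le2N$, and therefore $B\le2N/(1-e^{-1})\le3.2N$.

Let $\epsilon=1/(14N)$. If $\min r\le\epsilon$, then either $r(0)\le2\epsilon$, or $r$ crosses $[\epsilon,2\epsilon]$ twice and $V(2\epsilon)\ge2\epsilon$. By Markov's inequality,
\begin{equation}\label{eq:small}
\mathbb P(\min r\le\epsilon)\le4\epsilon^2+6.4N\epsilon<1/2 .
\end{equation}

Next, at a fixed point, write $H=\alpha G+H^\perp$ with $H^\perp$ centered and independent of $G$. We have
\[
\mathbb E\big[|G|^{-2}\mathbf 1_{\{|G|>\epsilon\}}\big]=\int_{\epsilon^2}^\infty\frac{e^{-v}}{v}\,dv\le2\ln\frac1\epsilon+1\le K,
\]
where $K=2\ln(24N)$. Consequently,
\[
\mathbb E\Big[\frac{|H|^2}{|G|^2}\mathbf 1_{\{|G|>\epsilon\}}\Big]\le|\alpha|^2+K\,\mathbb E|H^\perp|^2\le K\,\mathbb E|H|^2 .
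\]
So the right side of \eqref{eq:HG}, multiplied by $\mathbf 1_{\{\min r>\epsilon\}}$, has mean at most $K\Psi$. This product exceeds $4K\Psi$ with probability at most $1/4$. Together with \eqref{eq:small}, this proves (c).

\subsection{Proof of Theorem~\ref{thm:fixed}}

Set $F(0)=0$. The map $F$ is homogeneous of degree one. We need two further properties.

First, let $T\succ0$. The Gauss--Markov inequality says that $Q^HTQ\succeq(Y^HT^{-1}Y)^{-1}$ whenever $Q^HY=I$, with equality for $Q=T^{-1}Y(Y^HT^{-1}Y)^{-1}$. Take the optimal $Q$ for $T(X+X')=T(X)+T(X')$ and apply the inequality to each term. This gives
\begin{equation}\label{eq:super}
F(X+X')\succeq F(X)+F(X'),\qquad X,X'\succeq0 .
\end{equation}
In particular, $F$ is monotone.

Second, suppose $f=(z-w)g\in\Pi_{M-1}$ with $|w|\le1$. The coefficients satisfy $g_l=\sum_{i\ge0}w^if_{l+1+i}$, so $\|g\|\le M\|f\|$. For $|w|>1$, use the identity $|z-w|=|w|\,|z-1/\bar w|$ on the circle. In both cases,
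\[
\|(z-w)g\|\ge\frac{1+|w|}{2M}\,\|g\| .
\]
Apply this to each linear factor of $W=c\prod(z-w)\in\Pi_N$, and note that $\|W\|\le|c|\prod(1+|w|)$. For $g\in\Pi_{M-1-N}$ we obtain the lower bound in
\begin{equation}\label{eq:product}
(2M)^{-N}\|W\|\|g\|\le\|Wg\|\le\sqrt{N+1}\,\|W\|\|g\| .
\end{equation}
The upper bound follows from $\max|W|\le\sqrt{N+1}\,\|W\|$. Square \eqref{eq:product} and sum over the filters of $X$. This places the eigenvalues of $T(X)$ between $(2M)^{-2N}\tr X$ and $(N+1)\tr X$. Hence
\begin{equation}\label{eq:primitive}
(2M)^{-2N}(\tr X)\,X_0\preceq F(X)\preceq(N+1)(\tr X)\,X_0 .
\end{equation}

The map $X\mapsto F(X)/\tr F(X)$ is continuous on the compact convex set $\{X\succeq0:\tr X=1\}$. Brouwer's theorem gives a fixed point $X_*=s_*F(X_*)$, which is positive definite by \eqref{eq:primitive}. There $X_*\Gamma(X_*)=s_*I$. Lemma~\ref{lem:two}(a) gives $(N+1-S)s_*\le E_S$, which is \eqref{eq:fixed}.

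For convergence, put $\kappa=(N+1)(2M)^{2N}$. By \eqref{eq:primitive}, every $X'\succeq0$ satisfies
\begin{equation}\label{eq:minor}
s_*F(X')\succeq\kappa^{-1}(\tr X')\,X_* .
\end{equation}
Let $D_i=s_*^iF^i(X)$, and let $a_i,b_i$ be the best constants in $a_iX_*\preceq D_i\preceq b_iX_*$. Apply \eqref{eq:super} and \eqref{eq:minor} to the decompositions
\[
D_i=a_iX_*+(D_i-a_iX_*),\quad b_iX_*=D_i+(b_iX_*-D_i).
\]
The result is
\[
a_{i+1}\ge a_i+\frac{\tr D_i-a_i}{\kappa},\qquad b_{i+1}\le b_i-\frac{b_i-\tr D_i}{\kappa}.
\]
Thus $a_i$ is nondecreasing, $a_1>0$, and $b_i-a_i$ contracts by the factor $1-1/\kappa$ at each step. So $D_i/\tr D_i\to X_*$ linearly. Starting from any other fixed point shows uniqueness.

\subsection{Proof of Theorem~\ref{thm:main}}

If $Y$ has a kernel, then both residuals, $s$ and $\Psi(\bar X)$ are zero. Assume that it does not.

Applying \eqref{eq:primitive} to $X_*$ gives
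\[
\kappa^{-1}X_0\preceq\frac{X_*}{(N+1)s_*}\preceq X_0 .
\]
Apply the monotone homogeneous map $F^t$ to the right inequality, and then use the left one. This gives $X_t\succeq\kappa^{-1}s_*^{-t}X_0$. Therefore
\[
s^t=\tr X_t^{-1}X_0\le(N+1)\kappa\,s_*^t\le(\theta s_*)^t .
\]
By \eqref{eq:fixed}, $(N+1)s\le R\,E_S$.

The trace of $X_t^{-1}X_0$ bounds its largest eigenvalue, so $s^tX_t\succeq X_0$. By \eqref{eq:super},
\[
sF(\bar X)\succeq\sum_{i=0}^{t-1}s^{i+1}X_{i+1}=\bar X-X_0+s^tX_t\succeq\bar X .
\]
Inverting gives $\Gamma(\bar X)\preceq s\bar X^{-1}$, and so $\Psi(\bar X)\le(N+1)s$. This proves (c). Parts (a) and (b) follow from Lemma~\ref{lem:two}(b) and (c), applied to $\bar X$.

\subsection{Proof of Theorem~\ref{thm:sr}}

Below, $C$ denotes constants that depend only on $S$.

\textit{Step 1: a product bound.} Write $\bar X=\sum_iW_iW_i^H$. Since $E_S\le M\sigma^2$, Theorem~\ref{thm:main}(c) gives $\Psi(\bar X)\le2(S+1)M\sigma^2$. For $g\in\Pi_{M-1-S}$, by \eqref{eq:Gamma} and Cauchy--Schwarz,
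\begin{align*}
\sum_i|\Lambda_{\bm y}(W_ig)|^2&\le\Psi(\bar X)\|Ug\|^2,\\
\sum_i|\Lambda_{\bm\eta}(W_ig)|^2&\le M\sigma^2\|Ug\|^2 .
\end{align*}
Fix $k$, and suppose $g(z_l)=0$ for all $l\ne k$. Then $\Lambda_{\bm y-\bm\eta}(W_ig)=h_kW_i(z_k)g(z_k)$. The triangle inequality shows that $f=Ug$ satisfies
\begin{equation}\label{eq:test}
|h_k|\,|f(z_k)|\le C\sigma\sqrt M\,\|f\| .
\end{equation}

We choose $f$ as a product of binomials, as in \cite{LL}. Let $L=\lfloor M/(2S)\rfloor\ge M/(4S)$. For each $|u|\le1$ there is $1\le m_u\le L$ with
\[
|z_k^{m_u}-u^{m_u}|\ge\tfrac12\min\{1,L|z_k-u|\}\ge\frac{d(z_k,u)}{8S}.
\]
To see this, put $v=u/z_k$. If $|1-v^m|\le1/2$ for all $m\le L$, then $|1-v^L|=|1-v|\,|\sum_{m<L}v^m|\ge L|1-v|/2$. Now set
\[
f(z)=\Big(\sum_{m=0}^{L-1}(z/z_k)^m\Big)\prod_u(z^{m_u}-u^{m_u}),
\]
where $u$ runs, with multiplicity, over $w_1,\dots,w_S$ and the $z_l$ with $l\ne k$. This polynomial has degree less than $2SL\le M$ and is divisible by $U\prod_{l\ne k}(z-z_l)$. So \eqref{eq:test} applies. Moreover, $\|f\|\le2^{2S-1}\sqrt L$ and $|f(z_k)|\ge L\prod_u\big(d(z_k,u)/(8S)\big)$. It follows that
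\begin{equation}\label{eq:prod}
\prod_{i=1}^Sd(w_i,z_k)\le\frac{C\sigma}{|h_k|\pi_k}\qquad\text{for every }k .
\end{equation}

\textit{Step 2: matching.} We claim that each source is at $d$-distance less than $\Delta/2$ from some root. Suppose not.

On the $2S$ labeled points $z_l,w_i$, let $d'(u,v)$ be the minimum, over chains from $u$ to $v$, of the longest $d$-step. Then $d/(2S)\le d'\le d$, and $d'(u,v)<r$ is an equivalence relation for each $r>0$. Call a class \emph{deficient} if it contains fewer roots than sources. By assumption, there is a deficient class at $r=\Delta/(4S)$.

Let $r_0\in[\Delta/(4S),1]$ be the largest level in $(0,1]$ with a deficient class. It exists because the partition is constant on finitely many intervals that are closed on the right. For $r_0<r\le1$, every class has equally many roots and sources, since the totals agree. When a deficient class splits at a lower level, one of its parts is deficient. Hence some source $z_k$ lies in a deficient class for every $r\le r_0$.

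Let $n_w(r)$ and $n_z(r)$ count the roots and the sources in the class of this $z_k$. Then
\begin{align*}
\ln\prod_id'(w_i,z_k)&=-\int_0^1n_w(r)\frac{dr}r\\
&\ge\ln r_0-\int_0^1(n_z(r)-1)\frac{dr}r\\
&=\ln\Big(r_0\prod_{l\ne k}d'(z_l,z_k)\Big).
\end{align*}
Thus $\prod_id(w_i,z_k)\ge\frac12(2S)^{-S}\Delta\,\pi_k$. For small $c_S$, this contradicts \eqref{eq:threshold} and \eqref{eq:prod}, which proves the claim.

\textit{Step 3: the error.} The open $d$-balls of radius $\Delta/2$ about the sources are disjoint. So each contains exactly one root, and we label the root near $z_k$ as $w_k$. For $l\ne k$ we have $d(w_l,z_k)\ge d(z_l,z_k)/2$. By \eqref{eq:prod}, $d(w_k,z_k)\le C\sigma/(|h_k|\pi_k^2)$. Finally, $d(w_k,z_k)<1$, so it equals $M|w_k-z_k|$.

\subsection{Proof of Proposition~\ref{prop:trap}}

Constants here depend only on $M$. Let $W=\prod_n(z-e^{\j\phi_n})$ and $\ell(\bm\phi)=\dist(\bm y,\E_N(W))$. The function $\ell$ is continuous and bounds the residual in \eqref{eq:pen} from below. For distinct nodes, suitable gains attain it. Let $\mathcal O$ be the set of $\bm\phi$ with no node in $[-\tau,\tau]$ modulo $2\pi$.

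On the boundary of $\mathcal O$, some node equals $\pm\tau$, say $\tau$. Take $g=z-e^{-\j\tau}$ in \eqref{eq:dist}. Only the middle source contributes, and $|W(1)g(1)|\ge(2\sin(\tau/2))^{N+1}$. Hence $\ell\ge c\tau^{N+1}$ on the boundary.

We now find an interior point with a smaller value. Choose $u_3,\dots,u_N>1$ so large that $q_0(x)=\prod_{n\ge3}(1-x/u_n)$ exceeds $1/2$ at $x=\pm1$. Let $q_1$ be the quadratic with $q_1(0)=1$ and $q_1(\pm1)=1/(2q_0(\pm1))\in(0,1)$. It is strictly concave, so it has real roots $u_1,u_2$ outside $[-1,1]$.

Set $\phi_n=\tau u_n$ and $w(x)=\prod_n2\sin((x-\phi_n)/2)$. For small $\tau$, we have $\bm\phi\in\mathcal O$ and $w(0)=O(\tau^N)$. Since $(q_0q_1)(\pm1)=1/2$, we also have $w(\pm\tau)=w(0)(1/2+O(\tau^2))$. For $g\in\Pi_{M-1-N}$, put $\tilde g(x)=e^{-\j(M-1-N)x/2}g(e^{\j x})$. Then
\begin{align*}
|\Lambda_{\bm y}(Wg)|&=|(w\tilde g)(-\tau)-(w\tilde g)(0)+(w\tilde g)(\tau)|\\
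&\le C\tau^{N+2}\|g\|,
\end{align*}
because the main term is $w(0)/2$ times a second difference of $\tilde g$. By \eqref{eq:dist} and \eqref{eq:product}, $\ell(\bm\phi)\le C'\tau^{N+2}<c\tau^{N+1}$ for small $\tau$.

Perturb the nodes slightly to make them distinct, and take the least squares gains. For small $\lambda$, the objective \eqref{eq:pen} is below $c^2\tau^{2N+2}$ on a neighborhood of this point. A nonincreasing continuous path from that neighborhood cannot reach the boundary of $\mathcal O$.

\begin{thebibliography}{99}
\bibitem{SM} K. Steiglitz and L. E. McBride, ``A technique for the identification of linear systems,'' \emph{IEEE Trans. Autom. Control}, 1965.
\bibitem{BM} Y. Bresler and A. Macovski, ``Exact maximum likelihood parameter estimation of superimposed exponential signals in noise,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, 1986.
\bibitem{AAK} V. M. Adamjan, D. Z. Arov, and M. G. Krein, ``Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem,'' \emph{Math. USSR-Sb.}, 1971.
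\bibitem{RM} P. A. Regalia and M. Mboup, ``Undermodeled adaptive filtering: An a priori error bound for the Steiglitz--McBride method,'' \emph{IEEE Trans. Circuits Syst. II}, 1996.
\bibitem{TA} Y. Traonmilin and J.-F. Aujol, ``The basins of attraction of the global minimizers of the non-convex sparse spike estimation problem,'' arXiv:1811.12000.
\bibitem{FC} M. Ferreira Da Costa and Y. Chi, ``Local geometry of nonconvex spike deconvolution from low-pass measurements,'' arXiv:2208.10073.
\bibitem{CF} E. J. Cand\`es and C. Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, 2014.
\bibitem{CWB} E. J. Cand\`es, M. B. Wakin, and S. P. Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' \emph{J. Fourier Anal. Appl.}, 2008.
\bibitem{Fang} J. Fang, H. Duan, J. Li, H. Li, and R. S. Blum, ``Super-resolution compressed sensing: A generalized iterative reweighted $\ell_2$ approach,'' arXiv:1412.2477.
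\bibitem{DMRA} M. Han, Y. Zeng, X. Li, and T. Li, ``DMRA: An adaptive line spectrum estimation method through dynamical multi-resolution of atoms,'' arXiv:2409.00799.
\bibitem{CKPS} X. Chen, D. M. Kane, E. Price, and Z. Song, ``Fourier-sparse interpolation without a frequency gap,'' arXiv:1609.01361.
\bibitem{Cai} D. Cai, X. Chen, X. Shao, and Y. Wang, ``Learning Fourier-sparse signals and multiband signals,'' arXiv:2609.02977.
\bibitem{Ost} D. M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' arXiv preprint, 2024.
\bibitem{BGY} D. Batenkov, G. Goldman, and Y. Yomdin, ``Super-resolution of near-colliding point sources,'' \emph{Inf. Inference}, 2021.
\bibitem{KDB} R. Katz, N. Diab, and D. Batenkov, ``On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents,'' arXiv:2302.05883.
\bibitem{Capon} J. Capon, ``High-resolution frequency-wavenumber spectrum analysis,'' \emph{Proc. IEEE}, 1969.
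\bibitem{OJ} G. Ongie and M. Jacob, ``A fast algorithm for convolutional structured low-rank matrix recovery,'' \emph{IEEE Trans. Comput. Imaging}, 2017.
\bibitem{Tyler} D. E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{Ann. Statist.}, 1987.
\bibitem{Krause} U. Krause, ``Perron's stability theorem for non-linear mappings,'' \emph{J. Math. Econom.}, 1986.
\bibitem{GS} V. Guruswami and A. K. Sinop, ``Optimal column-based low-rank matrix reconstruction,'' in \emph{Proc. SODA}, 2012.
\bibitem{LL} W. Li and W. Liao, ``Stable super-resolution limit and smallest singular value of restricted Fourier matrices,'' \emph{Appl. Comput. Harmon. Anal.}, 2021.
\end{thebibliography}
\end{document}
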